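# Universal Dynamics in Locally Passive Membranes of Potassium Ion-Channel Memristors

Claude

*Autonomous unpublished manuscript*

**The local activity principle is commonly read as saying that a cell which is locally passive at all of its DC operating points cannot generate complex signals. We prove that this fails for a membrane made only of a capacitor, a linear leak and Hodgkin–Huxley potassium memristors $gn^4$, with Boltzmann activation curves and constant time constants, driven by a DC current. Given any smooth map of a cube of any dimension, there is such a membrane which is locally passive at every DC operating point and has a return map that reproduces the given map, with any finite number of derivatives, to any accuracy. In particular, these membranes can have hyperbolic strange attractors with any number of positive Lyapunov exponents. The same holds for each gating exponent $p\ge4$, and for $p=2,3$ if one time constant may depend on the voltage. For $p=1$, every solution converges to rest when the membrane is biased above the potassium reversal potential. The number of channels and their parameters depend on the given map and are not confined to physiological ranges.**

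*Keywords:* **Memristor; excitable cells; potassium ion-channel; small-signal model; local activity; edge of chaos; strange attractor; universal dynamics**

## 1. Introduction

The ion channels of the model of Hodgkin and Huxley [1952] are memristors in the sense of circuit theory [Chua & Kang, 1976; Chua et al., 2012a]. This identification made it possible to study excitable cells through the local activity principle [Chua, 1998, 2005; Chua et al., 2012b]. One computes the small-signal admittance $Y(s;V)$ at each DC voltage $V$. When its poles lie in the open left half-plane, the cell is *locally active* at $V$ if $\operatorname{Re}Y(i\omega;V)<0$ for some $\omega$, and *locally passive* otherwise. A stable, locally active operating point is said to be on the *edge of chaos*.

Sah and Budhathoki [2020] carried out this program for the model of Chay [1985]. They showed that it consists of a capacitor, a leak, a nonlinear resistor carrying the inward current, and two first-order potassium memristors. They found numerically that its spikes, bursts and chaos occur in the locally active range, and they use local activity to predict whether complex behavior can occur. Their decomposition raises a structural question. If the nonlinear resistor is removed and local activity is absent, what can a parallel bank of first-order potassium memristors still do?

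The proved statements about local activity concern linearized equations. Garay et al. [2017] made this precise and asked what follows for the nonlinear system. Results which produce oscillations or chaos by coupling resting cells work by destabilizing an equilibrium [Smale, 1974; Ascoli et al., 2022; Nijholt et al., 2023]. It is also well known that stable linearizations can coexist with hidden attractors, as in the counterexamples to Kalman's conjecture [Leonov & Kuznetsov, 2013] and the numerical example of Wang and Chen [2012]. Closer to our setting, the potassium current is known not to be incrementally passive [Sepulchre et al., 2022]. Nevertheless, the minimal spiking models of neuroscience all combine a restoring gate with an amplifying one [Izhikevich, 2007]. We know of no earlier proof that the circuit of Table 1, which has only restoring gates for $V>E_K$, can oscillate there at all.

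**Table 1.** Equations of the potassium membrane.

$$C_m\frac{dV}{dt}=I-g_L(V-E_L)-\sum_{j=1}^N g_jn_j^{\,p}\,(V-E_K) \tag{1a}$$

$$\frac{dn_j}{dt}=\frac{n_{j\infty}(V)-n_j}{\tau_j(V)} \tag{1b}$$

$$n_{j\infty}(V)=B\Big(\frac{V-\theta_j}{k_j}\Big),\qquad B(s)=\frac1{1+e^{-s}} \tag{1c}$$

Here $C_m,g_L,g_j,k_j$ are positive, the time constants $\tau_j$ are smooth and positive, the current $I$ is constant, and the gating exponent $p$ is a positive integer. The voltage-sensitive potassium channels of the Hodgkin–Huxley and Chay models have $p=4$. We call one cycle of a voltage oscillation a *spike*, whatever its amplitude.

Our first result gives two cases in which the prediction of the local activity principle is correct.

**Theorem 1.** *Suppose that $I+g_L(E_L-E_K)>0$, so that the membrane is biased above $E_K$. If $p=1$ or $N=1$, then every solution of (1) with all $n_j(0)\in[0,1]$ converges to the unique equilibrium.*

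Our main result shows that for every other exponent, local passivity is compatible with arbitrary dynamics.

**Theorem 2.** *Fix an integer $p\ge2$ and constants $C_m,g_L>0$, $E_L$, $E_K$. Let $F:[-1,1]^q\to\mathbb R^q$ be smooth, let $r\ge1$ be an integer, and let $\Delta>0$. There are a number $N$, channel parameters, and a current $I$ with $I+g_L(E_L-E_K)>0$, such that (1) has the following properties.*

*(i) The poles of $Y(s;V)$ are negative, and $\operatorname{Re}Y(i\omega;V)>g_L/2$ for all real $V$ and $\omega$. For every value of the DC current there is exactly one equilibrium, and it is exponentially stable.*

*(ii) If $p\ge4$, all $\tau_j$ are constant. If $p=2$ or $3$, all but one are constant, and the remaining one is an affine function of its own activation curve.*

*(iii) There are a hyperplane in the state space, affine coordinates $(\xi,\zeta)\in\mathbb R^q\times\mathbb R^{N-q}$ on it, and an integer $M$, such that the Poincaré map $\mathcal P$ after $M$ spikes is defined on $[-1,1]^N$ and*

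$$\boxed{\ \big\|\mathcal P(\xi,\zeta)-(F(\xi),0)\big\|_{C^r([-1,1]^N)}<\Delta\ } \tag{2}$$

*These trajectories stay in the range $V>E_K$, where each channel is separately locally passive.*

*Moreover, already for $N=2$ there is a membrane which satisfies (i) and (ii) and has an exponentially stable periodic orbit in $V>E_K$.*

**Corollary 3.** *Let $p\ge2$, and let $\Lambda$ be a compact, locally maximal hyperbolic set of a smooth diffeomorphism between open subsets of $\mathbb R^q$. There is a membrane satisfying (i) and (ii) for which $\mathcal P$ has a hyperbolic set topologically conjugate to $\Lambda$. This set is an attractor if $\Lambda$ is, and it persists under small changes of all parameters.*

We regard (1) as a system on $\mathbb R^{N+1}$, and the cube in (2) may contain points where some $n_j$ slightly exceeds $1$. On every compact invariant set, however, $n_j$ is an average of past values of $n_{j\infty}(V)$. It therefore lies in $(0,1)$ and is determined by the voltage history.

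Section 2 derives the small-signal circuit, and Section 3 proves Theorem 1. Section 4 constructs a stable spike train from two channels. Section 5 adds slow channels which sample the depth of each trough. Section 6 gives successive troughs different depths, so that each can carry out one step in the evaluation of $F$.

The aim of realizing arbitrary dynamics in a restricted class of equations follows Smale [1976] and Poláčik [1995], and the use of rescaled iterates follows Turaev [2003]. We also borrow the hidden-unit construction of neural network theory [Funahashi & Nakamura, 1993] and the idea of time-multiplexing a single nonlinear node [Appeltant et al., 2011].

## 2. Memristive DC Model and Small-Signal Circuit

### 2.1 Small-signal circuit of the potassium ion-channel memristor

Put $v=V-E_K$. The $j$-th channel obeys the state-dependent Ohm's law $i_j=g_jn_j^pv$ with the state equation (1b), so it is a first-order generic memristor. At a DC voltage $V$ we have $n_j=n_{j\infty}(V)$. Linearizing as in [Sah & Budhathoki, 2020] and using $B'=B(1-B)$ gives

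$$\boxed{\ Y(s;V)=sC_m+g_L+\sum_{j=1}^N g_jn_{j\infty}^p\left[1+\frac{p\,(1-n_{j\infty})\,v/k_j}{1+s\tau_j}\right]\ } \tag{3}$$

For $v>0$, each channel is a positive resistor in parallel with a series branch of a positive resistor and a positive inductor. Each channel is therefore locally passive.

### 2.2 Locally passive regime

**Lemma 4.** *Property (i) of Theorem 2 holds if*

$$\sum_{j=1}^N g_j\,e^{-p(\theta_j-E_K)/k_j}<g_L/2. \tag{4}$$

*Proof.* Let $\operatorname{Re}s\ge0$, so that $0<\operatorname{Re}(1+s\tau_j)^{-1}\le1$. If $v\ge0$, then $\operatorname{Re}Y\ge g_L$. If $v<0$, the inequalities $B(y)\le e^y$ and $ye^{-y}\le1$ give

$$n_{j\infty}^p\,\frac{p|v|}{k_j}\le e^{-p(\theta_j-E_K)/k_j}.$$

Hence $\operatorname{Re}Y>g_L/2$ in all cases. The slope of the DC $V$–$I$ curve is $Y(0;V)>g_L/2$, so each current has exactly one equilibrium. The characteristic polynomial there is a constant multiple of $Y(s;V)\prod_j(1+s\tau_j)$, which has no zero with $\operatorname{Re}s\ge0$. ∎

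### 2.3 Normalized model

Fix $V_0>E_K$ and put $v_0=V_0-E_K$. For $\kappa>0$, set

$$V=V_0+\kappa x,\qquad I=g_L(V_0-E_L)+v_0J,$$

and measure time in units of $C_m\kappa/v_0$. A channel with normalized parameters $(\theta,k,\tau)$ then has physical parameters $(V_0+\kappa\theta,\ \kappa k,\ C_m\kappa\tau/v_0)$. The equations become

$$\dot x=J-\sum_jg_jn_j^p,\qquad \tau_j(x)\,\dot n_j=B\Big(\frac{x-\theta_j}{k_j}\Big)-n_j, \tag{5}$$

except for an extra term $-(\kappa x/v_0)(g_L+\sum g_jn_j^p)$ in $\dot x$.

Keep the normalized parameters fixed and let $\kappa\to0$. The extra term tends to zero with all derivatives on compact sets. The left side of (4) also tends to zero, and any bounded range of $x$ lies in $V>E_K$. Inequality (2) and the existence of an exponentially stable periodic orbit survive small perturbations. It therefore suffices to prove the remaining assertions of Theorem 2 for system (5) with $J>0$.

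## 3. Convergent Regime

*Proof of Theorem 1.* Put $I_0=I+g_L(E_L-E_K)>0$. Then

$$C_m\dot v=I_0-\Big(g_L+\sum g_jn_j^p\Big)v,$$

so

$$0<\frac{I_0}{g_L+\sum g_j}\le\liminf v\le\limsup v\le\frac{I_0}{g_L}.$$

There is exactly one equilibrium. It has $v>0$, and it is exponentially stable by the proof of Lemma 4.

If $N=1$, the system is planar and has negative divergence in the strip $0\le n_1\le1$. The Bendixson criterion and the Poincaré–Bendixson theorem give convergence.

If $p=1$, put $w=\log v$ and write (1b) as $\dot n_j=\gamma_j(w)(\sigma_j(w)-n_j)$, where $\gamma_j>0$ and $\sigma_j'>0$. Eventually $w$ stays in a compact interval and $n_j$ stays in a compact subset of $\sigma_j(\mathbb R)$. We have $C_m\dot w=I_0e^{-w}-g_L-\sum g_jn_j$. Regarding $\dot w$ as this function of the state, define

$$\mathcal W=\frac{C_m}2\dot w^2+\sum_jg_j\int_{\sigma_j^{-1}(n_j)}^{w}\gamma_j(s)\big(\sigma_j(s)-n_j\big)\,ds. \tag{6a}$$

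On differentiation, the terms $\pm g_j\dot n_j\dot w$ cancel, and

$$\dot{\mathcal W}=-I_0e^{-w}\dot w^2-\sum_jg_j\gamma_j(w)\big(\sigma_j(w)-n_j\big)\int_{\sigma_j^{-1}(n_j)}^{w}\gamma_j(s)\,ds. \tag{6b}$$

The last integral has the sign of $\sigma_j(w)-n_j$. Thus $\dot{\mathcal W}\le0$, with equality only at the equilibrium. LaSalle's invariance principle completes the proof. ∎

## 4. Periodic Spikes from Two Potassium Memristors

Put $\sigma_1(x)=B(x/k)$ and $\sigma_2(x)=B((x+1)/k)$, and consider

$$\dot x=J-g_1n^p-g_2m^p,\qquad \dot n=\lambda_1(\sigma_1(x)-n),\qquad \dot m=\lambda_2f(\sigma_2(x),m), \tag{7a}$$

$$f(\sigma,m)=\mu\sigma(1-m)-(1-\sigma)m. \tag{7b}$$

The gate $m$ has activation curve $m_\infty=B((x+1)/k+\log\mu)$ and time constant $(1-m_\infty+m_\infty/\mu)/\lambda_2$. Hence (7) has the form (5). We take $\mu=1$ when $p\ge4$, and $\mu>0$ small when $p=2,3$. This agrees with (ii), because all channels added later have constant time constants.

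**Proposition 5.** *The parameters can be chosen so that, for $J$ near some $J_0>0$, system (7) has an exponentially stable periodic orbit depending smoothly on $J$. In each period $x$ has one minimum and one maximum, both nondegenerate, and at $J_0$*

$$\frac{dx_{\min}}{dJ}>0>\frac{dx_{\max}}{dJ}. \tag{8}$$

The opposite signs in (8) will let slow potassium channels provide feedback of either sign. The proof occupies Sections 4.1–4.4.

### 4.1 Conservative limit

Set $g_1=1/(p\lambda_1)$, $J=g_1\nu^p$ with $0<\nu<1$, and $n=\nu+\lambda_1y$. Then

$$\dot x=-\nu^{p-1}y-g_2m^p+O(\lambda_1),\qquad \dot y=\sigma_1(x)-\nu-\lambda_1y. \tag{9}$$

This system is smooth in $\lambda_1$ at $0$. For $\lambda_1=g_2=0$ it conserves

$$H=\tfrac12\nu^{p-1}y^2+U(x),\qquad U(x)=k\log(1+e^{x/k})-\nu x .$$

The potential $U$ is strictly convex and tends to $+\infty$ in both directions, so all nonconstant $(x,y)$-orbits are periodic. We label them by $a=-x_{\min}$, which increases with $H$, and denote the period by $T$.

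Place $t=0$ at the minimum of $x$. Let $d$ be the time average of $\sigma_2(x)$, and put

$$z(t)=\int_0^t(\sigma_2(x)-d)\,dt .$$

Then $x$ is even in $t$, while $y$ and $z$ are odd and periodic.

### 4.2 Energy gain per spike

Let $m(t)$ be the unique periodic response of the second gate to this orbit. For $\lambda_1=0$ we have $\dot H=-g_2m^p\dot y$. To first order in $g_2$, the change of $H$ in one period is therefore $g_2\mathcal M$, where

$$\mathcal M(a,\nu)=-\oint m^p\dot y\,dt=\lambda_2\oint y\;p\,m^{p-1}f(\sigma_2,m)\,dt. \tag{10a}$$

Define $m_0$ by $f(d,m_0)=0$. Then $f(\sigma,m_0)=(\sigma-d)m_0/d$. The periodic response is smooth in $(\lambda_2,a,\nu)$ up to $\lambda_2=0$, and

$$m=m_0+\lambda_2\big(m_0z/d+\text{const}\big)+O(\lambda_2^2).$$

Insert this in (10a). Since $y$ is odd, its product with any even function integrates to zero. Moreover,

$$\partial_m\big(pm^{p-1}f\big)(\sigma,m_0)=\frac{pm_0^{p-1}}d\big[\ell(d)\sigma-pd(1-\sigma)\big],$$

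where $\ell(d)=(p-1)(1-d)-\mu d$. Consequently

$$\mathcal M=\lambda_2^2\left[\frac{pm_0^pT^3}{4d^2}\,Q+O(\lambda_2)\right],\qquad Q=\frac4{T^3}\oint yz\,\big[\ell(d)\sigma_2-pd(1-\sigma_2)\big]\,dt. \tag{10b}$$

The remainder estimate also holds for derivatives in $(a,\nu)$.

### 4.3 Steep activation curves

Let $a>1$ and $k\to0$, so that $\sigma_1$ and $\sigma_2$ become steps at $0$ and $-1$. The functions $Q$ and $x_{\max}$ converge locally in $C^1$ as functions of $(a,\nu)$.

To see this, cut a half period at two fixed values of $x$, one in $(-a,-1)$ and one in $(0,x_{\max})$. On the two outer pieces, the equations converge with all derivatives. On the middle piece, use $x$ as the integration variable, with

$$dt=\big[2\nu^{p-1}(U(-a)-U(x))\big]^{-1/2}dx .$$

This density and its $(a,\nu)$-derivatives converge uniformly. The functions $\sigma_1,\sigma_2$ do not depend on $(a,\nu)$ and converge boundedly almost everywhere. Dominated convergence gives the claim.

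In the limit, let $s=2t/T\in[0,1]$. The averages of $\sigma_1$ and $\sigma_2$ are $\nu$ and $d$. Thus $x$ crosses $-1$ at $s=1-d$ and crosses $0$ at $s=1-\nu$, and

$$y=-\tfrac T2\min\{\nu s,(1-\nu)(1-s)\},\qquad z=-\tfrac T2\min\{ds,(1-d)(1-s)\}.$$

For $s\le1-\nu$ we have $x=-a+as^2/(1-\nu)^2$. Together with conservation of $H$, this gives

$$a=\left[1-\Big(\frac{1-d}{1-\nu}\Big)^2\right]^{-1},\qquad x_{\max}=\frac{\nu a}{1-\nu}. \tag{11a}$$

For fixed $\nu$, the first formula is a decreasing bijection from $d\in(\nu,1)$ to $a\in(1,\infty)$.

The integrals of $4yz/T^2$ over $[0,1-d]$ and over $[1-d,1]$ are, respectively,

$$\tfrac13\nu d(1-d)^3\qquad\text{and}\qquad\tfrac16\nu(1-d)(3d^2-2d^3-\nu^2).$$

Let $d_1\in(0,1)$ be the zero of $\ell$. For $d<d_1$ we obtain

$$\boxed{\ Q=\frac{\nu(1-d)\ell(d)}6\big[S(d)-\nu^2\big],\qquad S(d)=3d^2-2d^3-\frac{2pd^2(1-d)^2}{\ell(d)}\ } \tag{11b}$$

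We have $S(0)=0$ and $S(d)\to-\infty$ as $d\uparrow d_1$. Since $0<\ell(d)<(p-1)(1-d)$ on $(0,d_1)$,

$$S(d)<d^2\Big[1-\frac{2(1-d)}{p-1}\Big]<d^2. \tag{11c}$$

The function $S$ takes a positive value in both of our cases.

- If $p\ge4$ and $\mu=1$, then $S(d)=\frac{p-3}{p-1}d^2+O(d^3)$.
- If $p=2,3$, then $S(3/4)$ tends as $\mu\to0$ to the middle expression in (11c), which is positive at $d=3/4$.

Let $d_c$ be the first point where $S$ attains its maximum. By the mean value theorem, there are points $d<d_c$ arbitrarily close to $d_c$ with $S'(d)>0$. At such a point put $\nu=\sqrt{S(d)}$, which lies in $(0,d)$ by (11c). Then $Q=0$ and $\partial_dQ>0$, so $\partial_aQ<0$.

Along the curve $Q=0$, the derivative of $d$ with respect to $\nu$ is $2\nu/S'(d)$. It tends to $+\infty$ as the chosen point approaches $d_c$. By (11a), the derivatives of both $a$ and $x_{\max}$ then tend to $-\infty$. We can therefore fix a point at which

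$$Q=0,\qquad\partial_aQ<0,\qquad \frac{da}{d\nu}<0,\qquad\frac{dx_{\max}}{d\nu}<0, \tag{11d}$$

where the last two derivatives are taken along $Q=0$. For $p=4$, one such point is $d=1/4$, $\nu=1/8$, $a=49/13$.

### 4.4 Persistence of the oscillation

By the implicit function theorem, (11d) persists for small $k>0$. Fix such a $k$. By (10b), it then persists with $\mathcal M$ in place of $Q$ for small $\lambda_2>0$. Fix $\lambda_2$.

For $\lambda_1=0$, consider the return map to $\{y=0,\ x<0\}$ in the coordinates $(H,m)$. At $g_2=0$ it fixes $H$ and contracts $m$. Solve the fixed point equation for $m$, and divide the remaining equation by $g_2$. The result is $\mathcal M+O(g_2)=0$.

Hence for small $g_2>0$ there is a fixed point, smooth in $(g_2,\nu)$. One multiplier is close to the contraction factor of $m$. The other is $1+g_2\partial_H\mathcal M+O(g_2^2)$, which lies in $(0,1)$. Fix $g_2$, and finally take $\lambda_1>0$ small.

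The last two inequalities in (11d) and the nondegeneracy of the two extrema persist through these steps. Since $J$ increases with $\nu$, (8) follows. This proves Proposition 5 and, by Section 2.3, the last assertion of Theorem 2. ∎

## 5. Small-Signal Model about the Spike Train

We call the orbit of Proposition 5 the *carrier*. From now on $T$ is its period at $J_0$, and $\alpha=dx_{\min}/dJ>0$. Fix a hyperplane transverse to the carrier at its peak. The same linear equation will define the Poincaré section when further gates are added. Fix also an even integer $D$.

We use the following standard fact several times.

**(C)** *If smooth maps converge uniformly near a compact set, and their derivatives of each order are uniformly bounded there, then they converge in every $C^r$ on that set.*

### 5.1 Peak channels

Let $\sigma_+(x)=B((x-x_{\max}(J_0))/k_+)$, and let $\bar\sigma_+(J)$ be its time average over the carrier. Parametrize the carrier by normalized phase $s\in[0,1]$. Then

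$$\bar\sigma_+'(J_0)=\int_0^1\sigma_+'(x)\,\partial_Jx\,ds .$$

As $k_+\to0$, the positive weight $\sigma_+'(x)$ concentrates at the peak, where $\partial_Jx<0$ by (8). Fix $k_+$ so that $\bar\sigma_+'(J_0)=-\beta<0$, and put $\bar h=\bar\sigma_+(J_0)$.

For $l=1,\dots,D$, add a channel with gate and conductance

$$\dot h_l=\varepsilon l\,(\sigma_+(x)-h_l),\qquad \frac{b_l}{p\bar h^{p-1}}\,h_l^p, \tag{12}$$

where $b_l>0$ and $\beta\sum b_l>1$. Raise the bias to $J_0+\sum b_l\bar h/p$.

At $\varepsilon=0$ the $h_l$ are frozen and merely shift the bias seen by the carrier. Divide the $h_l$-components of the fixed point equation of the return map by $\varepsilon$. At $\varepsilon=0$ they say that each $h_l$ equals $\bar\sigma_+$ at the shifted bias. The carrier with $h_l=\bar h$ is a solution.

In the linearized equations, a change $J_1$ of the applied bias produces a change $w$ of the shifted bias, where $w=J_1+\beta w\sum b_l$. Since $\beta\sum b_l\ne1$, the implicit function theorem applies. It gives a periodic orbit $\Xi^*(t)$ in the variables $\Xi=(x,n,m,h)$, smooth in $\varepsilon$ up to $0$.

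For small $\varepsilon>0$, the linearized return map of this orbit does not have the eigenvalue $1$. The derivative of its trough voltage with respect to the applied bias is

$$\frac{\alpha}{1-\beta\sum b_l}+O(\varepsilon)\ne0. \tag{13}$$

### 5.2 Trough channels

Let $\mathbf X$ be the vector field of Section 5.1. Let $t_-<0<t_+$ be consecutive times at which $\Xi^*$ meets the section, with the trough at $t=0$. On this interval,

$$x^*(t)-x^*(0)=\tfrac12\Gamma t^2+O(t^3),\qquad x^*(t)-x^*(0)\ge c_0t^2,$$

with $\Gamma,c_0>0$.

We add $D$ finite, nonempty banks of channels. A channel $j$ in bank $l$ has

- rate $1/\tau_j=\varepsilon l$;
- activation curve $B\big((x-x^*(0)-\delta\vartheta_j)/(\delta k_-)\big)$;
- maximal conductance $\sqrt\delta\,\gamma_j/p$, with $\gamma_j>0$.

Raise the bias further by $\sqrt\delta\sum\gamma_j/p+\delta J_1$. For small $\delta$ these channels are almost fully open, and they close slightly at each trough. Write their gates as $1-\sqrt\delta\,\eta_j$, and put

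$$\Xi=\Xi^*(t)+\delta Z,\qquad Y_l=\sum_{j\in\text{bank }l}\gamma_j\eta_j .$$

We denote by $Z_x$ the $x$-component of $Z$, and by $e_x$ the corresponding unit vector.

**Lemma 6.** *As $\delta\to0$, the one-spike return map in the variables $(Z,\eta)$ converges, in $C^r$ on bounded sets, to the following map. Solve*

$$\dot Z=\mathbf X'(\Xi^*(t))Z+\Big(J_1+\sum_lY_l\Big)e_x,\qquad\dot\eta_j=-\varepsilon l\,\eta_j \tag{14a}$$

*on $[t_-,t_+]$, with the jumps at $t=0$*

$$\eta_j\mapsto\eta_j+\varepsilon l\,\chi(\vartheta_j-u),\qquad u=Z_x(0),\qquad\chi(v)=\int_{\mathbb R}B\Big(\frac{v-\Gamma s^2/2}{k_-}\Big)ds. \tag{14b}$$

*Then project $Z(t_+)$ onto the section along $\dot\Xi^*(t_+)$.*

*Proof.* On bounded sets, the exact equation for $Z$ differs from (14a) by $O(\sqrt\delta)$, with all derivatives in $(Z,\eta)$. The exact equation for $\eta_j$ is

$$\dot\eta_j=-\varepsilon l\,\eta_j+\frac{\varepsilon l}{\sqrt\delta}\,B\left(\frac{\vartheta_j-Z_x-(x^*(t)-x^*(0))/\delta}{k_-}\right).$$

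While $|Z_x|\le R$, the time integral of the last term is at most $C(1+\sqrt R)$, with $C$ independent of $R$ and $\delta$. This bound is sublinear in $R$. Gronwall's inequality therefore bounds $(Z,\eta)$ uniformly for small $\delta$.

On this bounded range, the last term and each of its $Z_x$-derivatives are bounded by a constant times $\delta^{-1/2}e^{-c_0t^2/(k_-\delta)}$. The integral of this function is bounded independently of $\delta$. The variational equations thus bound all derivatives of the solution with respect to its initial data.

The function $Z$ is uniformly Lipschitz in $t$. Substituting $t=\sqrt\delta\,s$ and using dominated convergence shows that the last term produces the jump (14b) in the limit. So the flow map converges uniformly, and in $C^r$ by (C).

Finally, write the return time as $t_++\delta t'$. The section equation becomes the condition that $Z(t_+)+t'\dot\Xi^*(t_+)+O(\delta)$ be tangent to the section. Transversality and the implicit function theorem give the stated projection. ∎

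The limit map closes on the variables $(Z,Y)$. The jump of $Y_l$ is $\varepsilon l\,\phi_l(u)$, where

$$\phi_l(u)=\sum_{j\in\text{bank }l}\gamma_j\,\chi(\vartheta_j-u). \tag{15}$$

### 5.3 Synthesis with positive conductances

The constraint $\gamma_j>0$ forces $\phi_l$ to be decreasing. The next lemma shows that it still allows fine ripples on a decreasing line.

**Lemma 7.** *Let $K>0$ and $M>0$. Let $\Phi$ be smooth and supported in $[-2,2]$, with*

$$2M^{-1/2}\|\Phi''\|_\infty+2M^{1/2}\|\Phi'\|_\infty<K/\sqrt6. \tag{16}$$

*Then $K(3-u)+\Phi(u)$ can be approximated in $C^r([-2,2])$, to any given accuracy, by sums (15) with positive $\gamma_j$. Any sufficiently small $k_-$ may be used.*

*Proof.* We use Abel's inversion formula. For $-3\le\vartheta<3$, put

$$\rho(\vartheta)=\frac2\pi\left[\frac K{\sqrt{3-\vartheta}}+\int_\vartheta^\infty\frac{\Phi''(s)}{\sqrt{s-\vartheta}}\,ds\right].$$

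Split the integral at $s=\vartheta+1/M$, and integrate the second part by parts. Its absolute value is then at most the left side of (16). Hence $\rho>0$.

The identity $\int_u^s(\vartheta-u)^{1/2}(s-\vartheta)^{-1/2}d\vartheta=\frac\pi2(s-u)$ gives

$$\psi(u):=\int_{-3}^3\rho(\vartheta)(\vartheta-u)_+^{1/2}\,d\vartheta=K(3-u)+\Phi(u)\qquad(|u|\le3).$$

Writing $B$ as the integral of $B'$ in (14b), we find $\chi(v)=\sqrt{8/\Gamma}\int(v-k_-y)_+^{1/2}B'(y)\,dy$. Therefore

$$\sqrt{\Gamma/8}\int_{-3}^3\rho(\vartheta)\chi(\vartheta-u)\,d\vartheta=\int_{\mathbb R}\psi(u+k_-y)B'(y)\,dy .$$

The function $\psi$ is smooth on $(-3,3)$ and grows at most like $|u|^{1/2}$. The probability density $B'$ and all its derivatives decay exponentially. So the right side tends to $\psi$ in $C^r([-2,2])$ as $k_-\to0$.

For fixed $k_-$ the kernel $\chi$ is smooth. The positive measure $\rho\,d\vartheta$ can thus be replaced by finitely many positive point masses, with arbitrarily small error in $C^r$. ∎

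### 5.4 Eigenvalues of the one-spike map

For the moment, replace (15) by the ideal functions

$$\phi_l(u)=K_l(3-u)+\Phi_l(u),\qquad K_l>0 .$$

We first choose $J_1$ so that, for $\Phi=0$, the limit map has a fixed point with $u=0$. Freeze the jumps at the values $3\varepsilon lK_l$. The resulting affine map has a unique fixed point, because $Y$ is contracted and the return map of $\Xi^*$ has no eigenvalue $1$. The value of $u$ there is affine in $J_1$, with the nonzero slope (13). Choose $J_1$ to make it zero.

Let $\mathbf Z$ be the deviation of $(Z,Y)$ from this fixed point. The limit map takes the form

$$\boxed{\ \mathbf Z\mapsto A\mathbf Z+G\,\Phi(c\mathbf Z)\ } \tag{17}$$

where $u=c\mathbf Z$ and $\Phi=(\Phi_1,\dots,\Phi_D)$. Of $A$, $G$ and $c$, only $A$ depends on $K=(K_l)$.

**Lemma 8.** *One can fix $b_1,\dots,b_D$ and $\varepsilon>0$ so that the following holds. For all $\varphi=(\varphi_1,\dots,\varphi_{D/2})$ in a nonempty open set of vectors with distinct entries in $(0,\pi)$, there are positive $K_l$, continuous in $\varphi$, such that:*

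*(a) $A$ has the simple eigenvalues $e^{\pm i\varphi_l}$, and its other eigenvalues lie in the open unit disc;*

*(b) $c$ does not vanish on the eigenvectors belonging to $e^{\pm i\varphi_l}$;*

*(c) if $\Pi$ is the spectral projection onto the real invariant subspace $E^c$ of these eigenvalues, then $\Pi G:\mathbb R^D\to E^c$ is invertible.*

*Proof.* The matrices $A$, $c$ and $G/\varepsilon$ are smooth in $\varepsilon$ at $0$. Let $\hat h$ denote the $h$-component of $\mathbf Z$, and let $\hat Y$ denote its $Y$-component.

At $\varepsilon=0$, the variables $(\hat h,\hat Y)$ are constant, and they shift the bias of the carrier by

$$w=\sum_lW_l,\qquad W_l=\hat Y_l-b_l\hat h_l .$$

So $A$ has the two stable multipliers of the carrier and a semisimple eigenvalue $1$ of multiplicity $2D$. The eigenspace of $1$ is a graph over $(\hat h,\hat Y)$, and $u=\alpha w$ on it.

This eigenspace continues smoothly to an invariant subspace for small $\varepsilon$. In the coordinates $(\hat h,\hat Y)$, the restriction of $A$ is $\mathrm{Id}+\varepsilon T\mathcal R_\varepsilon$, with $\mathcal R_\varepsilon$ smooth. Integrating (12) and (14) over one period shows that $\mathcal R_0$ is given by

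$$\hat h_l\mapsto l(-\beta w-\hat h_l),\qquad \hat Y_l\mapsto l(-\alpha K_lw/T-\hat Y_l).$$

It follows that

$$W_l\mapsto-lW_l-f_lw,\qquad f_l=l(\alpha K_l/T-\beta b_l). \tag{18a}$$

The subspace $W=0$ is invariant under $\mathcal R_0$, with eigenvalues $-1,\dots,-D$. On the quotient, the characteristic polynomial is

$$\prod_{l=1}^D(s+l)\cdot\Big(1+\sum_{l=1}^D\frac{f_l}{s+l}\Big). \tag{18b}$$

By partial fractions, $(f_l)\mapsto$ (18b) is an affine bijection onto the real monic polynomials of degree $D$. Choose the $f_l$ so that (18b) equals $\prod_{l=1}^{D/2}(s^2+l^2)$. Then take the $b_l$ so large that $\beta\sum b_l>1$ and the $K_l$ determined by (18a) are positive.

At $\varepsilon=0$, the map from $K$ to the eigenvalues of $\mathcal R_0$ near $i,2i,\dots,(D/2)i$ is a local diffeomorphism into $\mathbb C^{D/2}$. For small $\varepsilon$, the corresponding eigenvalues of $\mathcal R_\varepsilon$ can therefore be placed anywhere in a fixed neighborhood of these values. Place them at

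$$\frac{e^{i\varepsilon T\omega_l}-1}{\varepsilon T},$$

with $\omega_l$ real and near $l$. This gives (a), with $\varphi_l=\varepsilon T\omega_l$.

At $\varepsilon=0$, an eigenvector of $\mathcal R_0$ with nonreal eigenvalue has $w\ne0$ by (18a), so $u=\alpha w\ne0$. Also, $G/\varepsilon$ sends $\Phi$ to a vector with $W_l=l\Phi_l$. The $W_l$ are coordinates on the limit of $E^c$, and they vanish on the complementary invariant subspace. Thus (b) and (c) hold in the limit, with $G/\varepsilon$ in place of $G$, and hence for small $\varepsilon>0$. ∎

## 6. Arbitrary Dynamics and Chaos

### 6.1 Evaluation of a map through one scalar signal

For $z\in\mathbb C^{D/2}\cong\mathbb R^D$, put

$$L(t)z=\operatorname{Re}\sum_{l=1}^{D/2}e^{2\pi ilt}z_l .$$

Consider equations

$$\frac{dz}{dt}=X\big(t,L(t)z\big),\qquad0\le t\le1, \tag{19}$$

where $X$ is smooth, takes values in $\mathbb R^D$, and has compact support in $(\frac18,\frac38)\times\mathbb R$.

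**Lemma 9.** *Given $F$, $r$ and $\Delta$, there are an even $D$, linear coordinates $(\xi,\zeta)\in\mathbb R^q\times\mathbb R^{D-q}$, and a function $X$, such that the time-one map of (19) is within $\Delta/2$ of $(F(\xi),0)$ in $C^r([-1,1]^D)$.*

*Proof.* Polynomials are dense in $C^r$, and powers of linear forms span the polynomials. So $F$ is within $\Delta/4$ of a finite sum

$$\sum_{e=1}^{D-q}F_e(a_e\cdot\xi),\qquad a_e\in\mathbb R^q,$$

with polynomial maps $F_e:\mathbb R\to\mathbb R^q$. Add a zero term if necessary to make $D$ even.

A trigonometric polynomial which vanishes on an interval is zero. Hence there are $t_1<\dots<t_D$ in $(\frac18,\frac38)$ such that the functionals $L(t_l)$ form a basis. Call the coordinates $L(t_l)z$ *registers*, and name them in order $\xi_1,\dots,\xi_q,\zeta_1,\dots,\zeta_{D-q}$.

Take a pulse $X(t,v)=\varpi(t)X_l(v)$, where $\varpi\ge0$ has integral $1$ and support shrinking to $t_l$. By Gronwall's inequality and (C), its effect converges in $C^r$ to the time-one map of the autonomous field $X_l(L(t_l)z)$.

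If the $l$-th component of $X_l$ is zero, this map adds arbitrary functions of register $l$ to the other registers. If $X_l$ has only an $l$-th component, equal to a large negative multiple of $v$, the map erases register $l$ to any accuracy. We cut off each $X_l$ outside the bounded range in which it is used.

Use two successive pulses near each $t_l$, as follows.

1. For $l=1,\dots,q$, add $(a_e)_l\,\xi_l$ to each $\zeta_e$, and then erase $\xi_l$.
2. For $e=1,\dots,D-q$, add $F_e(\zeta_e)$ to $\xi$, and then erase $\zeta_e$.

With exact erasures, the composition is

$$(\xi,\zeta)\mapsto\Big(\sum_eF_e(a_e\cdot\xi+\zeta_e),\ 0\Big).$$

Rescale $\zeta$ so that the unit cube corresponds to very small values of the original $\zeta$. The $C^r$ effect of $\zeta$ on the first component is then as small as we wish. After this, choose the erasures and the pulses accurately enough. ∎

### 6.2 The trough depth as a clock

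The map (17) is autonomous, whereas (19) depends on time. We supply the time through a periodic orbit whose troughs all have different depths.

**Lemma 10.** *Let $X$ be as in (19). For arbitrarily large $M$, one can choose $\varphi$ in Lemma 8, converging to a point of the allowed open set, and a smooth $\Phi$ supported in $[-2,2]$, such that*

$$\|\Phi'\|_\infty=O(1/M),\qquad\|\Phi''\|_\infty=O(1). \tag{20}$$

*In suitable affine coordinates $(z^c,z^s)$, the $M$-th iterate of (17) converges in $C^r$ on $[-1,1]^{2D+2}$ to $(\mathcal F(z^c),0)$, where $\mathcal F$ is the time-one map of (19) in any prescribed linear coordinates. All values of $u$ along these orbits lie in $(-2,2)$.*

*Proof.* Choose angles $2\pi P_l/P$ in the open set of Lemma 8, with $P_l$ and $P$ integers. Let $M$ be a large multiple of $P^2$, and put

$$\varphi_l=2\pi\Big(\frac{P_l}P+\frac lM\Big).$$

By Lemma 8(b), we can identify $E^c$ with $\mathbb C^{D/2}$ so that $A$ multiplies $z_l$ by $e^{i\varphi_l}$ and $cz=\operatorname{Re}\sum z_l$. These identifications converge as $M\to\infty$. The powers of $A$ are uniformly bounded, and they decay uniformly and geometrically on $\ker\Pi$. On $E^c$,

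$$A^M=\mathrm{Id},\qquad cA^j=L(j/M)\quad\text{when }P\mid j. \tag{21}$$

*The clock.* Let $\mathbf Z^*=(e^{i\pi/(2M)},0,\dots,0)\in E^c$, and put

$$u_j=cA^j\mathbf Z^*=\cos\Big(j\varphi_1+\frac\pi{2M}\Big),\qquad0\le j<M .$$

Every prime dividing $M$ divides $M/P$, so the integer $P_1M/P+1$ is prime to $M$. The $u_j$ are therefore a permutation of the numbers $\cos((2j+1)\pi/(2M))$, $0\le j<M$.

Call $j$ *active* if $P\mid j$ and $\frac18\le j/M\le\frac38$. For active $j$, the angle defining $u_j$ lies, modulo $2\pi$, in $[\frac\pi4,\frac{3\pi}4+\frac\pi{2M}]$. Since $\pi/\sqrt2>2$, for large $M$ we get

$$|u_j-u_{j'}|>2/M\qquad\text{for active }j\text{ and all }j'\ne j. \tag{22}$$

*The nonlinearity.* For active $j$, put

$$\Psi_j(v)=(\Pi G)^{-1}A^{j+1}X(j/M,v),$$

and put $\Psi_j=0$ otherwise. These functions and their derivatives of each order are uniformly bounded. Consider the recursion

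$$\mathbf z_{j+1}=A\mathbf z_j+\frac PM\,G\,\Psi_j(c\mathbf z_j),\qquad0\le j<M, \tag{23}$$

with $\mathbf z_0$ in a fixed bounded set. By variation of constants, all $\mathbf z_j$ are bounded independently of $M$. Choose $R$, independent of $M$, so that $|c\mathbf z_j|\le R$ and every $\Psi_j$ is supported in $[-R,R]$. Define

$$\Phi(u)=\frac P{RM^2}\sum_j\Psi_j\big(RM(u-u_j)\big). \tag{24}$$

The $j$-th term is supported within $1/M$ of $u_j$. By (22), the supports are disjoint, and (20) follows. Again by (22), only the $j$-th term can be nonzero at $u_j+c\mathbf z_j/(RM)$. Consequently

$$\mathbf Z_j=A^j\mathbf Z^*+\frac{\mathbf z_j}{RM}$$

is an exact orbit of (17), with $|u|\le1+1/M$. Since $A^M\mathbf Z^*=\mathbf Z^*$, the $M$-th iterate of (17) is $\mathbf z_0\mapsto\mathbf z_M$ in the affine coordinate $\mathbf z=RM(\mathbf Z-\mathbf Z^*)$.

*The limit.* Summing a geometric series in (23) gives

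$$(\mathrm{Id}-\Pi)\mathbf z_j=O(1/M)\qquad\text{for }j\ge M/8 .$$

Put $\tilde z_j=A^{-j}\Pi\mathbf z_j$. This vector does not change at inactive steps. At active steps, (21) gives

$$\tilde z_{j+1}=\tilde z_j+\frac PM\,X\Big(\frac jM,\ L\Big(\frac jM\Big)\tilde z_j+O(1/M)\Big).$$

This is Euler's scheme for (19) with step $P/M$, up to a total error $O(1/M)$. Hence $\Pi\mathbf z_M=\tilde z_M$ converges uniformly to $\mathcal F(\Pi\mathbf z_0)$, and $(\mathrm{Id}-\Pi)\mathbf z_M\to0$.

Differentiate (23) and apply the discrete Gronwall inequality, inductively in the order of the derivative. This bounds all derivatives of $\mathbf z_M$ with respect to $\mathbf z_0$. By (C), the convergence holds in $C^r$. Take $z^c=\Pi\mathbf z$, and let $z^s$ be the coordinates of $(\mathrm{Id}-\Pi)\mathbf z$ in convergent bases of $\ker\Pi$. ∎

### 6.3 Proof of Theorem 2

The parameters are chosen in the order shown in Table 2. No choice depends on a later one.

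**Table 2.** Order of the choices.

| Step | Quantities fixed | Reference |
|---|---|---|
| 1 | The two carrier channels and $\sigma_+$ | Proposition 5, Section 5.1 |
| 2 | $D$ and $X$ | Lemma 9 |
| 3 | $b_l$ and $\varepsilon$ | Lemma 8 |
| 4 | $M$, $K_l$, $J_1$ and $\Phi$ | Lemma 10 |
| 5 | $k_-$, $\vartheta_j$ and $\gamma_j$ | Lemma 7 |
| 6 | The scale of the remaining coordinates | Below |
| 7 | $\delta$ | Lemma 6 |
| 8 | $\kappa$ | Section 2.3 |

In step 4, take $M$ so large that three conditions hold.

- The $M$-th iterate of (17) is within $5\Delta/8$ of $(F(\xi),0)$ in $C^r$ on the unit cube. This follows from Lemmas 9 and 10.
- Each pair $(K_l,\Phi_l)$ satisfies (16). Indeed, the left side of (16) is $O(M^{-1/2})$ by (20), while $K_l$ has a positive limit.
- We have $e^{-\varepsilon(t_+-t_-)M}<\Delta/16$.

In step 5, use Lemma 7 to replace the ideal functions $\phi_l$ by sums (15), with a common $k_-$. The number $M$ is now fixed, and $u$ stays in a compact subset of $(-2,2)$. A sufficiently accurate replacement therefore keeps the $M$-th iterate on $(Z,Y)$ within $3\Delta/4$ of $(F(\xi),0)$.

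In step 6, complete $(Z,Y)$ to a coordinate system on the section by adding the vector $\tilde\eta$ of all $\eta_j$ except one from each bank. In the limit map of Lemma 6, $\tilde\eta$ does not affect $(Z,Y)$. After $M$ spikes it becomes

$$\Theta\tilde\eta+\Omega(Z,Y),$$

where $\Theta$ is diagonal with $\|\Theta\|<\Delta/16$, and $\Omega$ is smooth. Divide the coordinate $\tilde\eta$ by a large constant. This leaves $\Theta$ unchanged and makes $\Omega$ arbitrarily small in $C^r$ on the cube.

Let $\zeta$ now denote all coordinates other than $\xi$. The $M$-th iterate of the full limit map is at distance less than $\Delta$ from $(F(\xi),0)$ on the full unit cube. This cube and its first $M$ images are bounded in the variables $(Z,\eta)$. By Lemma 6, inequality (2) holds for system (5) when $\delta$ is small.

For fixed $\delta$, all coordinate changes on the section are affine. All conductances are positive, $J>0$, and every activation curve has the form (1c). Only the gate $m$ can have a nonconstant time constant, and this happens only for $p=2,3$. Section 2.3 and Lemma 4 now give (i)–(iii) for small $\kappa$. ∎

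### 6.4 Strange attractors

*Proof of Corollary 3.* Rescale so that $\Lambda$ lies in the interior of the cube, and extend the given diffeomorphism from a neighborhood of $\Lambda$ to a smooth map $F$ on the cube. The set $\Lambda\times\{0\}$ is locally maximal and hyperbolic for the noninvertible map $(\xi,\zeta)\mapsto(F(\xi),0)$.

We use the persistence theorem for hyperbolic sets of maps that need not be invertible [Ruelle, 1989, §15]. It states that the full orbits of a $C^1$-close map which stay near such a set form a hyperbolic set, and that the shift on these orbits is topologically conjugate to the original one. Both $F|_\Lambda$ and $\mathcal P$ are injective, so full orbits can be identified with points. Theorem 2 with small $\Delta$ thus gives the conjugacy.

If $\Lambda$ is an attractor, take a small trapping neighborhood of it. By (2), its product with the $\zeta$-cube is a trapping neighborhood for $\mathcal P$. Finally, (2) and (4) are open conditions on the parameters. ∎

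Taking $\Lambda$ to be a Smale–Williams solenoid over a torus gives a hyperbolic attractor with as many positive Lyapunov exponents as the dimension of the torus. It carries a physical measure [Bowen & Ruelle, 1975]. Taking a disjoint union gives any finite number of coexisting attractors, in addition to the stable rest state.

The failure of the principle extends to spatial patterns. Join finitely many, and at least two, identical copies of such a membrane by linear resistors. Without coupling, the states in which one cell is on its hyperbolic attractor and all others are at rest form a hyperbolic attractor. It persists for weak coupling. A homogeneous array of locally passive cells can therefore sustain a nonhomogeneous chaotic pattern.

## 7. Concluding Remarks

For the potassium membrane biased above $E_K$, with voltage-dependent time constants allowed, the gating exponent separates two extremes. When $p=1$, every membrane comes to rest. When $p\ge2$, two memristors are necessary and sufficient for sustained spikes, and finitely many can approximate any smooth return map while the cell stays locally passive at every DC point. For the Hodgkin–Huxley exponent $p=4$, constant time constants suffice. These membranes have no amplifying current, no negative-slope DC branch, no edge of chaos, and no Hopf bifurcation for any applied current.

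The results do not contradict the linear theory of local activity or the computations for the Chay model. Local activity remains necessary for an operating point to acquire a growing mode. It is not necessary for complex signals, because the convex memductance $gn^p$ can transfer energy from the DC supply to an oscillation of finite amplitude, as (10b) and (11b) show.

Our construction uses steep activation curves, widely separated time scales and small differences between spikes, and we make no claim that it occurs in living cells. We do not know the least number of channels needed for chaos. We also do not know whether oscillations are possible for $p=2,3$ with all time constants constant. The factor $p-3$ in Section 4.3 suggests that they may not be.

## References

Appeltant, L. et al. [2011] "Information processing using a single dynamical node as complex system," *Nature Commun.* **2**, 468.

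Ascoli, A., Demirkol, A. S., Tetzlaff, R. & Chua, L. O. [2022] "Edge of chaos theory resolves Smale paradox," *IEEE Trans. Circuits Syst. I* **69**.

Bowen, R. & Ruelle, D. [1975] "The ergodic theory of Axiom A flows," *Invent. Math.* **29**, 181–202.

Chay, T. R. [1985] "Chaos in a three-variable model of an excitable cell," *Physica D* **16**, 233–242.

Chua, L. O. [1998] *CNN: A Paradigm for Complexity* (World Scientific).

Chua, L. O. [2005] "Local activity is the origin of complexity," *Int. J. Bifurcation and Chaos* **15**, 3435–3456.

Chua, L. O. & Kang, S. M. [1976] "Memristive devices and systems," *Proc. IEEE* **64**, 209–223.

Chua, L. O., Sbitnev, V. & Kim, H. [2012a] "Hodgkin–Huxley axon is made of memristors," *Int. J. Bifurcation and Chaos* **22**, 1230011.

Chua, L. O., Sbitnev, V. & Kim, H. [2012b] "Neurons are poised near the edge of chaos," *Int. J. Bifurcation and Chaos* **22**, 1250098.

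Funahashi, K. & Nakamura, Y. [1993] "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks* **6**, 801–806.

Garay, B., Siegmund, S., Trostorff, S. & Waurick, M. [2017] "Some remarks on local activity and local passivity," *Int. J. Bifurcation and Chaos* **27**; preprint version arXiv:1610.01294.

Hodgkin, A. L. & Huxley, A. F. [1952] "A quantitative description of membrane current and its application to conduction and excitation in nerve," *J. Physiol.* **117**, 500–544.

Izhikevich, E. M. [2007] *Dynamical Systems in Neuroscience* (MIT Press).

Leonov, G. A. & Kuznetsov, N. V. [2013] "Hidden attractors in dynamical systems," *Int. J. Bifurcation and Chaos* **23**, 1330002.

Nijholt, E., Pereira, T., Queiroz, F. C. & Turaev, D. [2023] "Chaotic behavior in diffusively coupled systems," arXiv:2308.10472.

Poláčik, P. [1995] "High-dimensional ω-limit sets and chaos in scalar parabolic equations," *J. Differential Equations* **119**, 24–53.

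Ruelle, D. [1989] *Elements of Differentiable Dynamics and Bifurcation Theory* (Academic Press).

Sah, M. & Budhathoki, R. K. [2020] "Memristive model of excitable cells," arXiv:2005.05789.

Sepulchre, R., Chaffey, T. & Forni, F. [2022] "On the incremental form of dissipativity," arXiv:2208.04879.

Smale, S. [1974] "A mathematical model of two cells via Turing's equation," *Lectures on Mathematics in the Life Sciences* **6** (AMS), 15–26.

Smale, S. [1976] "On the differential equations of species in competition," *J. Math. Biol.* **3**, 5–7.

Turaev, D. [2003] "Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps," *Nonlinearity* **16**, 123–135.

Wang, X. & Chen, G. [2012] "A chaotic system with only one stable equilibrium," *Commun. Nonlinear Sci. Numer. Simul.* **17**, 1264–1272.
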